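\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{FROM PAIRS TO SWARMS: SHARP MARGINS FOR ALONG-TRACK PROPULSIVE-DIFFERENTIAL DRAG CONTROL AT CONSTANT DENSITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed-form propulsive-differential drag planners treat two spacecraft at a time, but a member of a swarm cannot fly a different attitude for each partner. This paper determines how much more a swarm can need when each of its pairs is able to reconfigure. The setting is linear relative semi-major axis and mean longitude dynamics, with tangential thrust, identical drag limits, and constant density. For any number of spacecraft, extending the control window by a factor of $9/8$ suffices with drag alone, and $5/4$ suffices with arbitrary delta-v budgets. Alternatively, each spacecraft can be given $(3-\sqrt5)/4$ of the delta-v that its drag modulation supplies over the window. All three constants are sharp, and the exact trade between added drag authority and added delta-v is also found. The margins extend to the full in-plane dynamics, up to a relative delta-v correction that vanishes for long windows, when the budgets cover the required changes in relative eccentricity.
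\end{abstract}

\section{INTRODUCTION}

Small satellites in Low Earth Orbit can save propellant by changing their cross-sectional area between thruster firings. Hunter and D'Amico developed closed-form plans for this hybrid control in Relative Orbital Elements (ROE), motivated by the three identical CubeSats of the SWARM-EX mission \cite{hd22,hd23}. Their formulation has one chief and one deputy, and it uses the attitude range of both. A third spacecraft raises a new issue, because one deputy may need the chief at high drag while the other needs it at low drag. Even if every pair in a swarm can complete its part of a reconfiguration, the swarm may be unable to. The question addressed here is how much time, drag authority, or delta-v must be added to close this gap.

The coupling itself is well known. Harris and A\c{c}\i kme\c{s}e solve the coupled minimum-time drag problem numerically \cite{harris}, and Sin et al.\ separate a constellation by linear programming \cite{sin}. The controller flown by Planet assigns orbital slots using the largest reference-satellite pair time as an estimate of the phasing time, and then resolves the conflicting commands by simulated annealing \cite{foster}. Later work on hybrid control addresses robustness and fast numerical solution \cite{hd24,fast}. For double integrators with bounded inputs, Mulla et al.\ and Rautela et al.\ use Helly's theorem to show that the minimum consensus time is that of the worst triple, and they compute it \cite{mulla,rautela}. That work is the closest to this paper. It observes that a triple can take longer than all of its pairs, but no sharp bound on the excess appears to have been given.

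Convex geometry supplies one general estimate. Bohnenblust proved that a set of diameter $d$ in an $m$-dimensional normed space lies in a ball of radius $md/(m+1)$ \cite{bohnenblust}, and Gr\"unbaum's expansion constants treat balls of unequal radii \cite{grunbaum}. For two states and equal budgets, it follows that multiplying both the drag authority and the budgets by $4/3$ is sufficient. This delta-v penalty grows with the size of the reconfiguration. The estimate also does not apply directly to unequal budgets or to a longer window, since both change the shape of the reachable set.

This paper makes two contributions. First, it finds the exact worst-case margins for along-track reconfigurations with identical drag limits and constant density. They are listed in Table~\ref{tab:margins} and do not depend on the number of spacecraft. The constant $9/8$ is also the sharp ratio of consensus time to worst pair time for identical double integrators with bounded inputs. Second, it transfers these margins to the J2-perturbed in-plane dynamics, with explicit terms for the relative eccentricity. The sections below reduce swarm feasibility to the choice of one scalar, make that choice in closed form for three spacecraft, and then construct and illustrate the resulting plans.

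\begin{table}[h]
\centering
\caption{Sharp along-track margins. Any one entry of a row makes the swarm feasible. $D$ is the delta-v supplied by one spacecraft's drag modulation over the original window.}
\label{tab:margins}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
\hline
Pairs known to be feasible & Window factor & Drag factor & Added delta-v each\\
\hline\hline
All pairs, drag only & $9/8$ & $\frac{3+\sqrt{41}}8\approx1.175$ & $(3-\sqrt{17/2})D\approx0.085D$\\
All pairs, any budgets & $5/4$ & $\frac{1+\sqrt3}2\approx1.366$ & $\frac{3-\sqrt5}4D\approx0.191D$\\
Pairs with a thrustless chief & $4$ & $2$ & $D$\\
\hline
\end{tabular}
\end{table}

\section{PROBLEM DEFINITION}

\subsection{State Representation}

Consider $N$ spacecraft near a near-circular reference orbit with semi-major axis $a$ and mean motion $n$. The dynamics are those of the in-plane sub-problem in \cite{hd23}, which uses the J2 state transition matrix of \cite{koenig}. Out-of-plane motion and its coupling into the mean longitude are excluded. Each spacecraft is assigned a target that drifts freely under these dynamics, and $(\delta a,\delta\lambda,\delta e_x,\delta e_y)$ denotes its ROE error from that target.

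Without control, $\delta\dot\lambda=-\gamma\,\delta a$, where $\gamma$ is $3n/2$ plus a constant J2 correction, and $\delta\boldsymbol e$ rotates at the apsidal rate $\dot\omega$. Write the mean argument of latitude as $\vartheta_0+(\nu+\dot\omega)t$. The period $P=2\pi/\nu$ is called an orbit. With $\im=\sqrt{-1}$, define
\begin{equation}
w=\frac{an}{2}\,\delta a,\qquad x=-\frac{an}{2\gamma}\,\delta\lambda,\qquad
z=\frac{an}{2}(\delta e_x+\im\,\delta e_y)\,e^{-\im(\vartheta_0+\dot\omega t)}.
\end{equation}
Tangential and radial accelerations $f_T$ and $f_R$ then act through
\begin{equation}\label{eq:dyn}
\dot w=f_T,\qquad \dot x=w+f_R/\gamma,\qquad \dot z=e^{\im\nu t}\left(f_T-\tfrac{\im}{2}f_R\right).
\end{equation}
The initial state of spacecraft $i$ is $(x_i,w_i,z_i)$. Only relative geometry matters, so the reconfiguration is complete when all spacecraft have the same state. They then remain in formation by coasting.

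\subsection{Differential Drag}

The density $\rho$ is constant, as in the reachable set analysis of \cite{hd23}, and every ballistic coefficient can be set instantaneously within a common range $[B_{\min},B_{\max}]$. Drag at the middle of this range acts equally on all spacecraft and cancels from their differences. What remains is a tangential control $u_i(t)$ with
\begin{equation}
|u_i(t)|\le U=\tfrac14\rho n^2a^2(B_{\max}-B_{\min}).
\end{equation}
The bound $U$ is the drag authority, and $D=UT$ for a control window $[0,T]$. Spacecraft $i$ may also apply impulses whose Euclidean magnitudes sum to at most its budget $v_i\ge0$.

\subsection{Swarm Hybrid Control Problem}

The \emph{in-plane problem} is to make $(x,w,z)$ common to all spacecraft at time $T$. The \emph{along-track problem} is to make $(x,w)$ common, using drag and tangential impulses. A swarm is \emph{feasible} if its problem has a solution, and \emph{pairwise feasible} if every two of its spacecraft, taken alone, are feasible. These terms refer to the along-track problem unless stated otherwise.

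The relative control of a pair has drag bound $2U$ and budget $v_i+v_j$, and any such control can be shared proportionally between the two spacecraft. Pairwise feasibility therefore says that the two-spacecraft optimal cost $\delta v_{ij}$ is at most $v_i+v_j$ for all $i\ne j$.

\section{REACHABLE SET THEORY}

Describe the final along-track state by $w$ and $y=2x-Tw$. Without control, spacecraft $i$ arrives at $w_i$ and $y_i(T)=2x_i+Tw_i$. A unit of tangential delta-v at time $t$ adds $(1,\,T-2t)$ to $(w,y)$.

Impulses with budget $v$ fill the rectangle $|\Delta w|\le v$, $|\Delta y|\le Tv$, and each of its points is reached by impulses at $t=0$ and $t=T$. Since $T-2t$ is decreasing, the extreme values of $\Delta y$ for a drag profile with given $\Delta w$ come from one switch between $U$ and $-U$. Drag therefore fills the lens
\begin{equation}\label{eq:lens}
|\Delta y|\le\frac{U^2T^2-\Delta w^2}{2U},
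\end{equation}
and each point of the lens is reached by a scalar multiple of a one-switch profile. These are the sets of \cite{chernick,hd22} in sheared coordinates.

Let $I_i=[w_i-v_i,\,w_i+v_i]$, and let $d_i$ be the distance from $w$ to $I_i$. Adding the rectangle and the lens shows that spacecraft $i$ can reach $(w,y)$ exactly when $d_i\le UT$ and $y$ lies in the interval
\begin{equation}\label{eq:fiber}
S_i(w)=\left\{y:\ |y-y_i(T)|\le Tv_i+\frac{U^2T^2-d_i^2}{2U}\right\}.
\end{equation}
Intervals that meet in pairs have a common point. The swarm is thus feasible if and only if some $w$ satisfies, for all $i\neq j$,
\begin{equation}\label{eq:swarm}
d_i\le UT,\qquad |y_i(T)-y_j(T)|+\frac{d_i^2+d_j^2}{2U}\le T(v_i+v_j)+UT^2 .
\end{equation}

The along-track proofs use units in which the original authority and window are $U=T=1$. Write $y_i=y_i(1)$, so that $y_i(T)=y_i+(T-1)w_i$ for any other window. Let $g_{ij}$ be the distance between $I_i$ and $I_j$. The best $w$ for a single pair has $d_i=d_j=g_{ij}/2$, so pairwise feasibility is equivalent to
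\begin{equation}\label{eq:pair}
g_{ij}\le2,\qquad |y_i-y_j|\le v_i+v_j+1-g_{ij}^2/4 .
\end{equation}
If all the $I_i$ share a point, choosing it as $w$ makes Eqs.~\eqref{eq:swarm} and \eqref{eq:pair} identical. A margin is therefore needed only when the budgets alone cannot equalize the semi-major axis errors.

Finally, Helly's theorem states that finitely many convex sets in the plane have a common point if every three of them do. As in \cite{mulla,rautela}, it suffices to prove feasibility for three spacecraft.

\section{REACHABLE SET ANALYSIS}

The first result concerns the control window. The second gives every sufficient combination of drag authority and delta-v in the stated ranges. Throughout, $\alpha_+=\max(\alpha,0)$.

\begin{theorem}\label{thm:time}
A swarm that is pairwise feasible for the along-track problem in a window $T$ is feasible in the window $5T/4$, with the same authority and budgets. If all budgets are zero, it is feasible in the window $9T/8$. Neither factor can be lowered.
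\end{theorem}

\begin{theorem}\label{thm:trade}
In the along-track problem, keep the window fixed, replace $U$ by $RU$ with $R>0$, and replace each $v_i$ by $v_i+\eps D$ with $\eps\ge0$. Put $\sigma=R-1+2\eps$.
\begin{enumerate}
\item[(a)] Every pairwise feasible swarm is feasible after this change if and only if
\begin{equation}\label{eq:region}
R+\eps\ge1,\qquad R\sigma\ge(1-\sigma)_+^2,\qquad 2R\sigma\ge(1-\eps)_+^2 .
\end{equation}
\item[(b)] For $R\ge1$, every pairwise feasible swarm with zero budgets is feasible after this change if and only if
\begin{equation}\label{eq:region0}
2R\left(\sigma+\tfrac14\right)\ge(1-\eps)_+^2 .
\end{equation}
\end{enumerate}
\end{theorem}

Setting $\eps=0$ or $R=1$ gives the drag and delta-v entries in the first two rows of Table~\ref{tab:margins}. Sufficiency is proved first for arbitrary budgets and then for drag alone. Three explicit swarms then prove necessity.

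\subsection{Hybrid Reachable Sets}

The sufficient conditions used in this subsection, Eqs.~\eqref{eq:suffT} and \eqref{eq:suffR}, involve only the intervals $I_i$. They are unchanged by translation or reflection, and they hold at any point common to the three intervals.

Suppose there is no common point. Let $I_1$ have the smallest right endpoint and $I_3$ the largest left endpoint, and translate these endpoints to $-h$ and $h$. Then $g_{13}=2h$ is the largest gap, and $0<h\le1$. After a reflection, either $0\in I_2$, or the left endpoint $p$ of $I_2$ lies in $(0,h]$. In the second case, every $w\in[0,p]$ has
\begin{equation}
d_1=h+w,\qquad d_2=p-w,\qquad d_3=h-w,\qquad g_{12}=h+p,\qquad g_{23}\le h-p .
\end{equation}

\begin{proof}[Sufficiency of the factor $5/4$]
Since $|w_i-w_j|\le v_i+v_j+g_{ij}$, Eq.~\eqref{eq:pair} shows that Eq.~\eqref{eq:swarm} holds at $T=5/4$ whenever
\begin{equation}\label{eq:suffT}
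d_i\le\frac54,\qquad
\frac{d_i^2+d_j^2}{2}\le\frac9{16}+\frac{g_{ij}^2-g_{ij}}4=\frac12+\frac14\left(g_{ij}-\frac12\right)^2 .
\end{equation}
It is enough to treat $h=1$. Shrinking that configuration by a factor $h$ multiplies $(d_i^2+d_j^2)/2-g_{ij}^2/4$ by $h^2$, while the positive quantity $9/16-g_{ij}/4$ can only increase.

If $0\in I_2$, then $w=0$ gives $(d_1,d_2,d_3)=(1,0,1)$, which satisfies Eq.~\eqref{eq:suffT}. Otherwise take $w=p/4$, so that $(d_1,d_2,d_3)=(1+p/4,\,3p/4,\,1-p/4)$. For the pairs 13 and 12, the right side exceeds the left by $(1-p^2)/16$. For the pair 23, the left side is $1/2-p/4+5p^2/16$, which is at most $1/2$ when $p\le1/2$. When $p\ge1/2$, one has $g_{23}\le1-p\le1/2$. The right side is then at least $9/16+(p^2-p)/4$, which again exceeds the left by $(1-p^2)/16$.
\end{proof}

\begin{proof}[Sufficiency in Theorem~\ref{thm:trade}(a)]
The larger budgets reduce the distances to $r_i=(d_i-\eps)_+$. By Eqs.~\eqref{eq:swarm} and \eqref{eq:pair}, it suffices to find $w$ with
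\begin{equation}\label{eq:suffR}
r_i\le R,\qquad \frac{r_i^2+r_j^2}{2R}\le\sigma+\frac{g_{ij}^2}4 .
\end{equation}
The second condition of Eq.~\eqref{eq:region}, together with $R\le1+\sigma$, gives $\sigma\ge1/3$. Hence any pair with $d_i+d_j=g_{ij}$ and $r_i,r_j\le R$ satisfies Eq.~\eqref{eq:suffR}, because
\begin{equation}\label{eq:between}
\frac{r_i^2+r_j^2}{2R}\le\frac{r_i+r_j}2\le\frac{g_{ij}}2\le\frac14+\frac{g_{ij}^2}4 .
\end{equation}

Take $w=0$ if $0\in I_2$, and $w=\min(p,\,R+\eps-1)$ otherwise. Then $d_i\le1+w\le R+\eps$, so every $r_i\le R$. Equation~\eqref{eq:between} covers the pair 13, and also the pair 12 when $0\notin I_2$. If $w\in I_2$, each remaining pair has one distance equal to zero and the other at most 1, so the third condition of Eq.~\eqref{eq:region} applies. If $w\notin I_2$, then $w=R+\eps-1$ and only the pair 23 remains. It has $r_2,r_3\le(1-\sigma)_+$, so the second condition applies.
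\end{proof}

\subsection{Differential Drag Reachable Sets}

With zero budgets the intervals are points. Order and translate them so that $(w_1,w_2,w_3)=(-h,c,h)$, where $|c|\le h\le1$, and define
\begin{equation}
\ell=1-h,\qquad b=|c|-2\ell,\qquad s=(h^2+h|c|-1)_+=\left(b(1-\ell)-\ell^2\right)_+ .
\end{equation}
The smaller constants come from the fact that two of the pair constraints tighten the third. For $c\ge0$, Eq.~\eqref{eq:pair} gives both $|y_2-y_3|\le1-(h-c)^2/4$ and $|y_2-y_1|+|y_1-y_3|\le2-(h+c)^2/4-h^2$. Together these yield
\begin{equation}\label{eq:slack}
|y_2-y_3|\le1-g_{23}^2/4-s .
\end{equation}
For $c\le0$, the same bound holds for the pair 12. The inequality $|c|\le h$ is equivalent to $b+3\ell\le1$. If $b\ge0$, it gives $3(1-\ell)\ge2+b$ and $3\ell^2\le\ell$, so
\begin{equation}\label{eq:key}
3s\ge2b+b^2-\ell\qquad(b\ge0).
\end{equation}

\begin{proof}[Sufficiency of the factor $9/8$]
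Let $T=9/8$ and $\mathcal W=\{w:\ w^2\le1/64+\ell/4\}$. On this interval $|w|\le1/8+\ell$, so every $d_i\le T$. Moreover,
\[
|y_1(T)-y_3(T)|+\frac{d_1^2+d_3^2}2\le\left(1-h^2+\frac h4\right)+\left(w^2+h^2\right)\le T^2 .
\]
Thus $S_2(w)$ and $S_1(w)\cap S_3(w)$ are nonempty intervals whose endpoints are continuous on $\mathcal W$. If they never meet, the first lies strictly above the second on all of $\mathcal W$, or strictly below it on all of $\mathcal W$. Negating every state and exchanging the labels 1 and 3 swaps these alternatives. It is therefore enough to exclude the first, by finding one $w\in\mathcal W$ with $\min S_2\le\max S_1$ and $\min S_2\le\max S_3$.

Let $(s_1,s_3)=(s,0)$ if $c\le0$, and $(0,s)$ otherwise. By Eqs.~\eqref{eq:pair} and \eqref{eq:slack}, the two requirements follow from
\[
\left(w+\frac{h-c}2\right)^2\le\frac{17}{64}-\frac{h+c}8+s_1,\qquad
\left(w-\frac{h+c}2\right)^2\le\frac{17}{64}+\frac{h-c}8+s_3 .
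\]
With $w=\tau/2-1/8$ and $\xi=c-\tau$, these become
\begin{equation}\label{eq:F}
F_1:=(h-\xi)^2+\frac{c+\xi}2-1\le4s_1,\qquad F_3:=(h+\xi)^2+\frac{c+\xi}2-1\le4s_3,
\end{equation}
and $w\in\mathcal W$ becomes $\tau^2-\tau/2\le\ell$. There are three cases.

\emph{Case $-\ell\le c\le2\ell$.} Take $\tau=c$. Then $F_1=F_3=h^2+c/2-1\le h+\ell-1=0$.

\emph{Case $c>2\ell$.} Take $\tau=c/2+\ell$, so that $\xi=b/2>0$. Then
\[
F_1=-\frac{c(1-c)}4-\frac\ell2\le0,\qquad
F_3=2\left(b(1-\ell)-\ell^2\right)-\frac{b(1-b)}4-\ell(1-b-3\ell)\le2s .
\]

\emph{Case $c<-\ell$.} Take $\tau=-\ell$, so that $\xi=-(b+\ell)\in[-h,0)$ and $F_3\le0$. Here $F_1=b+b^2-3\ell/2$, with $b>-\ell\ge-1$. This is nonpositive if $b\le0$, and it is at most $3s$ by Eq.~\eqref{eq:key} if $b>0$.

It remains to check that $w\in\mathcal W$. If $c\le0$, then $|\tau|=\min(|c|,\ell)\le1/2$, so $\tau^2-\tau/2\le|\tau|\le\ell$. If $c>0$, then $0<\tau\le c/2+\ell\le(1+\ell)/2\le1$, so $\tau(\tau-1/2)\le\ell/2$.
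\end{proof}

\begin{proof}[Sufficiency in Theorem~\ref{thm:trade}(b)]
Equation~\eqref{eq:region0} fails at $(R,\eps)=(1,0)$, and added resources preserve feasibility. Decreasing $R$ and $\eps$ toward this point, one may assume equality. Put $\beta=1-\eps\in(0,1]$ and $q=\beta^2/R=1/2+2\sigma$. Since $\beta^2\ge1-2\eps=R-\sigma\ge R(1-\sigma)$, one has $1-\sigma\le q\le1$. Therefore
\begin{equation}\label{eq:sigma}
1/6\le\sigma\le1/4,\qquad 1/2\le q\le1,\qquad 4\sigma\le q .
\end{equation}

Reflect the $w$ axis so that $c\ge0$. The goal is Eq.~\eqref{eq:suffR}, where Eq.~\eqref{eq:slack} allows $s$ to be added to the right side for the pair 23. Choose
\[
w=\min(w_*,\ R+\eps-h),\qquad w_*=\frac{Rc}{2\beta}=\frac{\beta c}{2q}.
\]
Then $0\le w\le\beta c$ and every $r_i\le R$. Because $c\le h\le1$, also
\[
r_1\le\beta h+w,\qquad r_2\le\beta c-w,\qquad r_3\le\beta h-w .
\]
For the pair 13,
\[
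\frac{r_1^2+r_3^2}{2R}\le\frac{\beta^2h^2+w_*^2}R\le h^2\left(q+\frac1{4q}\right)=h^2\left(1+\frac{4\sigma^2}q\right)\le h^2+\sigma .
\]
For the other pairs, the inequality $(2q-1)(q-1)\le0$ gives
\[
\frac{(\beta h\pm w_*)^2+(\beta c-w_*)^2}{2R}
=\frac{qh^2}2\pm\frac{hc}2+c^2\left(\frac q2-\frac12+\frac1{4q}\right)\le\sigma+\frac{(h\pm c)^2}4 .
\]
The upper sign settles the pair 12, since $(\beta h+w)^2+(\beta c-w)^2$ increases with $w\ge0$. The lower sign settles the pair 23 when $w=w_*$.

Suppose finally that $w=R-\beta+\ell<w_*$. Then $\ell\le w<\beta$, and
\[
b>\frac{2\beta w}R-2\ell=\frac{2(R-\beta)(\beta-\ell)}R\ge0 .
\]
Hence $\ell\le1/3$ and $0\le1-\ell-2\sigma\le1$. Since $w+\eps=\ell+\sigma$, one has $r_2\le|c-\ell-\sigma|$ and $r_3\le|h-\ell-\sigma|$. Using $R\ge1$ and Eqs.~\eqref{eq:key} and \eqref{eq:sigma},
\[
\frac{r_2^2+r_3^2}{2R}-\frac{(h-c)^2}4\le\frac{(1-\ell-2\sigma+b)^2}4
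\le\frac{1-2\sigma+(2b+b^2-\ell)}4\le\sigma+s .\qedhere
\]
\end{proof}

\subsection{Worst-Case Swarms}

Each swarm in Table~\ref{tab:swarms} satisfies Eq.~\eqref{eq:pair}. Applying Eq.~\eqref{eq:swarm} to them completes the proofs of both theorems.

\begin{table}[h]
\centering
\caption{Pairwise feasible swarms, listed as $(w_i,y_i,v_i)$ with $U=T=1$.}
\label{tab:swarms}
\medskip
\begin{tabular}{c|c|c|c}
\hline
Swarm & Spacecraft 1 & Spacecraft 2 & Spacecraft 3\\
\hline\hline
A & $(-1,0,0)$ & $(0,3/4,0)$ & $(1,0,0)$\\
B & $(-1,0,0)$ & $(0,2,1)$ & $(1,0,0)$\\
C & $(-1/2,0,1/2)$ & $(2,1/2,0)$ & $(2,-1/2,0)$\\
\hline
\end{tabular}
\end{table}

\begin{proof}[Necessity in Theorem~\ref{thm:time}]
Let $T\le3/2$. In Swarm A, spacecraft 3 forces $w\ge1-T$. The pair 12 requires $T+(w+1/2)^2\le T^2$. Thus $T+(3/2-T)^2\le T^2$, or $T\ge9/8$. In Swarm C, spacecraft 1 forces $w\le T$. The pair 23 then requires $1+(2-T)^2\le T^2$, or $T\ge5/4$.
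\end{proof}

\begin{proof}[Necessity in Theorem~\ref{thm:trade}]
In Swarms A and B, every $w$ has $\max(r_1,r_3)\ge(1-\eps)_+$. Pairing the farther of spacecraft 1 and 3 with spacecraft 2 gives
\[
y_2+\frac{(1-\eps)_+^2}{2R}\le v_2+2\eps+R .
\]
This is Eq.~\eqref{eq:region0} for A and the third condition of Eq.~\eqref{eq:region} for B. In Swarm C, spacecraft 1 forces $w\le R+\eps$, so $r_2=r_3\ge(1-\sigma)_+$. The requirement $r_2\le R$ gives the first condition. The pair 23 requires $1+r_2^2/R\le2\eps+R$, which gives the second.
\end{proof}

\section{SWARM ARCHITECTURE}

Once a margin has been applied, a plan follows from one scalar search. The function $\max_i\min S_i(w)-\min_i\max S_i(w)$ is convex on the interval where all $d_i\le UT$, and it takes $O(N)$ operations to evaluate. The theorems guarantee a $w$ at which it is nonpositive. Any $y$ common to the $S_i(w)$ then defines a shared final state, which each spacecraft reaches with at most two impulses and one drag switch. The following subsections treat the choice of budgets, the choice of pairs, and the relative eccentricity.

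\subsection{Total Delta-v}

With $U=T=1$, put $W=|w_i-w_j|$ and $Y=|y_i-y_j|$. Solving Eq.~\eqref{eq:pair} for the least $v_i+v_j$ gives the pair cost
\begin{equation}\label{eq:cost}
\delta v_{ij}=\begin{cases}Y-1,&Y\ge W+1,\\[2pt]
\max\left\{0,\ W-2,\ W+2-2\sqrt{2+W-Y}\right\},&Y<W+1.\end{cases}
\end{equation}
These costs determine the swarm optimum up to an error that does not grow with the size of the reconfiguration.

\begin{corollary}
Let $J_N$ be the minimum total delta-v of the along-track problem. Let $J_2$ be the minimum of $\sum_iv_i$ subject to $v_i\ge0$ and $v_i+v_j\ge\delta v_{ij}$. Then
\[
J_2\le J_N\le J_2+\frac{3-\sqrt5}4\,ND ,
\]
and no smaller coefficient is valid for all $N$.
\end{corollary}

\begin{proof}
Feasible budgets are pairwise feasible, which gives the lower bound. The upper bound is Theorem~\ref{thm:trade}(a) with $R=1$.

For sharpness, let $V_1,V_2,V_3$ be any feasible budgets for the states of Swarm C. Equation~\eqref{eq:swarm} gives $w\le V_1+1/2$, hence $d_j\ge3/2-V_1-V_j$ for $j=2,3$. It also gives $(d_2^2+d_3^2)/2\le V_2+V_3$. For $\phi>0$, the bound $d_j^2/2\ge\phi d_j-\phi^2/2$ yields
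\[
2\phi\left(V_1-\tfrac12\right)+(1+\phi)(V_2+V_3)\ge2\phi-\phi^2 .
\]
For rational $\phi$, form a swarm in which these three errors occur in the proportions $2\phi:(1+\phi):(1+\phi)$. If $N_1$ spacecraft have the first error, then $J_2\le N_1/2$. Averaging the last inequality over all triples with one spacecraft of each kind gives $J_N-N_1/2\ge N(2\phi-\phi^2)/(2+4\phi)$. The coefficient of $N$ tends to $(3-\sqrt5)/4$ as $\phi\to(\sqrt5-1)/2$.
\end{proof}

\subsection{Chief-Deputy Pairs}

The small margins depend on checking the pairs of deputies as well as the pairs that contain the chief.

\begin{proposition}
Suppose a chief has zero budget and each chief-deputy pair is feasible for the along-track problem. Then the swarm is feasible with window $4T$, or with authority $2U$, or with $D$ added to each budget. None of these margins can be lowered.
\end{proposition}

\begin{proof}
Let the chief coast, and let each deputy keep the impulses of its pair solution. The deputy must reproduce the effect $(\Delta w,\Delta y)$ of a drag profile bounded by 2, where $|\Delta w|\le2$ and $|\Delta y|\le1-\Delta w^2/4$. Doubling the authority does this directly. A unit of added budget can instead replace half of the profile, since the unit lens lies in the unit rectangle. In the window $T=4$, the required effect is $(\Delta w,\,\Delta y+3\Delta w)$. This satisfies Eq.~\eqref{eq:lens} because $1-\Delta w^2/4+3|\Delta w|\le8-\Delta w^2/2$.

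For sharpness, place the chief at $(w,y,v)=(0,0,0)$ and two deputies at $(\pm2,0,0)$. In the original window, the pair of deputies needs $R+\eps\ge2$. With the original resources, it needs $T\ge2$ and $4(T-1)+4\le T^2$, so $T\ge4$.
\end{proof}

\subsection{Accommodations for Relative Eccentricity}

The relative eccentricity is controlled through the phases of the maneuvers, which can be adjusted at little along-track cost in a long window. The use of burn phasing below follows the idea of \cite{chernick,hd23}. Removing the secular motion before the oscillation follows \cite{leonard,bevilacqua}. Physical units are restored in this subsection.

\begin{theorem}\label{thm:lift}
Consider Eq.~\eqref{eq:dyn}, and in (a) and (b) let $M=\lfloor T/P\rfloor\ge1$.
\begin{enumerate}
\item[(a)] In-plane feasibility with budgets $v_i$ implies along-track feasibility with budgets $v_i\sqrt{1+4/(\gamma T)^2}$.
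\item[(b)] For any $z_*\in\mathbb C$, along-track feasibility with budgets $v_i$ implies in-plane feasibility with budgets
\[
\left(1+\frac2M\right)\left(\max\{v_i,\,|z_i-z_*|\}+\frac{4U}\nu\right).
\]
\item[(c)] With drag alone, let $T_N$ be the minimum in-plane window of the swarm, and let $T_2$ be the largest such window among its pairs. If all $z_i$ lie in a disc of radius $Z$, then
\[
T_2\le T_N\le\frac98\,T_2+\frac{\pi Z}{2U}+3P .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A radial component $\mu_R$ shifts $x$ by $\mu_R/\gamma$. Tangential impulses $\pm\mu_R/(\gamma T)$ at $t=0$ and $t=T$ do the same. An impulse $(\mu_R,\mu_T)$ is thus replaced at cost $|\mu_T|+2|\mu_R|/(\gamma T)$, and the Cauchy-Schwarz inequality gives the claim.

(b) Fix a spacecraft and its along-track plan, with impulses at the endpoints and at most two constant drag arcs. Each arc changes $z$ by at most $2U/\nu$. The change $\zeta$ that the impulses must supply to reach $z_*$ therefore satisfies $|\zeta|\le V$, where $V=\max\{v_i,|z_i-z_*|\}+4U/\nu$. Write $\zeta=Ve^{\im\psi}\cos\chi$, and add two cancelling impulses at $t=0$ so that the magnitudes sum to $V$.

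Split each impulse $\mu$ in half. Move the halves into the window by at most $P$, to times at which $\operatorname{sign}(\mu)e^{\im\nu t}=e^{\im(\psi\pm\chi)}$. The impulses now supply exactly $\zeta$. The final $w$ is unchanged, and the final $x$ has moved by at most $VP$. Opposite impulses at $t=0$ and $t=MP$, each of magnitude at most $V/M$, remove this error without affecting the final $w$ or $z$.

(c) The lower bound is immediate. By Theorem~\ref{thm:time}, profiles with at most two constant arcs make $(x,w)$ common at time $9T_2/8$. Each spacecraft then needs a change $\zeta$, with $|\zeta|\le Z+4U/\nu$, to reach the center of the disc. If $\zeta\neq0$, it coasts for less than $P$, until a time $t_*$ at which $e^{\im\nu t_*}$ has the direction of $\zeta$. It then applies $\alpha U\operatorname{sign}\cos\nu(t-t_*)$, with $0\le\alpha\le1$, for a whole number of orbits.

Over each orbit this profile has zero mean and is symmetric about the midpoint, so it returns $(x,w)$ to the coasting values. It moves $z$ by $4\alpha U/\nu$ in the required direction. With a suitable $\alpha$, at most $\nu Z/(4U)+2$ orbits are needed.
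\end{proof}

Suppose a swarm is pairwise feasible in-plane, and that $|z_i-z_*|\le v_i$ for some $z_*$ and all $i$. Apply (a) to each pair, then Theorem~\ref{thm:time} or \ref{thm:trade}, and then (b). The margins of those theorems are then sufficient for the in-plane problem, with an additional $O((v_i+D)/M)$ of delta-v per spacecraft.

The constants remain sharp as $M\to\infty$, up to corrections of this order. Give the swarms of Table~\ref{tab:swarms} the values $z_i=0$. By (b), their pairs are feasible in-plane with $O(D/M)$ added delta-v. By (a), the necessary inequalities derived above must still hold in the limit. For the factor $9/8$ no delta-v is needed, since the construction in (c) makes each pair of Swarm A feasible within $T+3P$.

Some condition on eccentricity is necessary in the hybrid case. Take three spacecraft with $x_i=w_i=0$ and with $z_i$ at the vertices of an equilateral triangle of side $2L$. By (b), they are pairwise feasible with budgets $(1+2/M)(L+4U/\nu)$. In any swarm solution, some spacecraft must move its $z$ by at least $2L/\sqrt3$, while Eq.~\eqref{eq:dyn} limits this motion to its delta-v plus $UT$. For $M\ge13$ the shortfall grows without bound in $L$, so no fixed margin is sufficient.

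\section{VALIDATION}

The following checks are analytical, and no full-force simulation is claimed. First consider Swarm A, whose initial states are $(x,w)=(1/2,-1)$, $(3/8,0)$, and $(-1/2,1)$. Let spacecraft 1 switch from $u=1$ to $u=-1$ at $t=1$. Let spacecraft 2 switch from $u=-1$ to $u=1$ at $t=5/8$, and let spacecraft 3 hold $u=-1$. Direct integration places all three at $(-1/128,-1/8)$ at $t=9/8$, in agreement with Theorem~\ref{thm:time}.

Physical scales can be taken from the SWARM-EX example of \cite{hd23}, which has $a=6798$~km, a 100 orbit window, and pseudostate components $a\Delta\delta a=20$~m and $a\Delta\delta\lambda=-109{,}015$~m. With $\gamma\approx3n/2$, these give $|\Delta w|=11.3$~mm/s and $|\Delta y|/T=119.0$~mm/s. The latter agrees with the reported propulsive cost of $118.9$~mm/s. In the first branch of Eq.~\eqref{eq:cost}, drag saves exactly $D$, so the reported saving corresponds to $D\approx72.6$~mm/s. The eccentricity change in that example corresponds to about $42$~mm/s. This is below the remaining cost of $46.3$~mm/s, so the example meets the eccentricity condition above.

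At this scale, Swarm A has errors $a\,\delta a\approx(-129,\,0,\,129)$~m and $a\,\delta\lambda\approx(-61,\,-46,\,61)$~km. Any two of its spacecraft can complete their along-track reconfiguration by drag in 100 orbits. The three together need 112.5 orbits, or 17.5\% more drag authority, or a budget of about $6.1$~mm/s each. For arbitrary budgets and any number of spacecraft, the guaranteed values are 125 orbits, 36.6\%, and $13.9$~mm/s. If only chief-deputy pairs have been checked, the worst cases are 400 orbits, 100\%, and $72.6$~mm/s.

\section{CONCLUSIONS}

Two-spacecraft solutions nearly determine the along-track capability of a swarm with identical drag limits at constant density, provided that every pair is examined. The conflict between attitude profiles costs at most one eighth of the control window with drag alone, and at most one quarter with arbitrary delta-v budgets. It can instead be resolved with a delta-v margin per spacecraft that depends on neither the size of the swarm nor the size of the reconfiguration. Three spacecraft already attain each of these worst cases. The same constants govern long in-plane reconfigurations whose eccentricity changes fit within the budgets. Sharp margins for eccentricity-dominated reconfigurations, general density profiles, and unequal drag limits are not determined here, and neither is the effect of slew or collision constraints.

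\end{document}
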